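# MONOTONE TRAJECTORIES OF DIFFERENTIAL INCLUSIONS AND THE FINITE INTERSECTION PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be an upper semicontinuous map from a closed set $K\subset\mathbb R^n$ to the nonempty compact convex subsets of $\mathbb R^n$. Let $V$ be continuous on $K$, and let $W(x,v)\ge 0$ be lower semicontinuous and convex in $v$. We give a short proof of Aubin's theorem that a contingent Liapunov inequality is necessary and sufficient for the existence, from every point of $K$, of a local solution of $x'\in F(x)$ along which $V(x(t))+\int_0^tW(x,x')$ does not increase. The solution can be taken global if $F$ is bounded. The proof expresses the problem as a family of closed conditions on a compact space of Lipschitzean curves. Any finite number of these conditions can be met, as one sees by maximizing a time. No error estimate, convergence theorem for inclusions, lower semicontinuity theorem for integral functionals or viability theorem is used.

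AMS Subject Classification: 34A60, 49J52, 93D30

Key Words: contingent derivative, differential inclusion, Liapunov function, viability

## SIGNIFICANCE AND EXPLANATION

Suppose that at each state a system has some velocity along which an energy $V$ falls at least at a prescribed rate $W$. One wants a motion that achieves this decrease at all times. The usual method is to build broken lines that almost do so, to control their errors, and to show that both the dynamics and the decrease survive a passage to the limit.

Here the dynamics and the decrease are encoded in one list of scalar inequalities, none of which contains a derivative of the motion. Such inequalities pass to uniform limits by continuity alone. It is therefore enough to satisfy finitely many of them, and this comes down to attaching one line segment to a curve.

## Introduction

In Aubin [1], the upper contingent derivative $D_+V$ is introduced and used to extend the invariance theorem of Nagumo [1] to nonsmooth Liapunov functions. The main result (Theorems 14.1 and 15.1 there) relates the condition

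$$\forall x\in K,\ \exists v\in F(x)\quad\text{such that}\quad D_+V(x)(v)+W(x,v)\le 0 \tag{1}$$

to the existence, from each point of $K$, of a trajectory of $x'\in F(x)$ satisfying

$$\forall s>t,\qquad V(x(s))-V(x(t))+\int_t^sW(x(\sigma),x'(\sigma))\,d\sigma\le 0 . \tag{2}$$

We assume that $F$ is upper semicontinuous with nonempty compact convex values, and that $W$ is nonnegative, lower semicontinuous and convex in $v$. We prove that (1) is necessary, whatever $K$ and $V$ may be. We prove that it is sufficient when $K$ is closed and $V$ is continuous, the trajectory being local in general and global when $F$ is bounded. This covers both of Aubin's theorems. His sufficiency theorem also requires $W$ to be continuous and $V$ to be nonnegative, which we shall not need.

The earlier proofs of sufficiency known to us follow one of two routes.

The direct route is that of Haddad [1], Aubin [1] and Aubin–Cellina [1]. A covering argument bounds the step sizes from below. Polygons are built by induction, and their distance to the graph of $F$ is estimated. A convergence theorem shows that a limit solves the inclusion. Finally, a lower semicontinuity theorem for $\int W(x,x')$, based on Mazur's theorem and Fatou's lemma, gives (2).

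The other route applies a viability theorem to the epigraph of $V$ (see Aubin [2] and, for a recent infinite-dimensional version, Bothe [1]). The deduction is short, but the viability theorem is the case $V=W=0$ of the result and needs its own proof. That proof again constructs approximate solutions and shows that they converge to a solution. They may come from a covering, from proximal aiming (Clarke–Ledyaev–Stern–Wolenski [1]) or from an ordering principle (Cârjă–Necula–Vrabie [1]). Moreover, viability of the epigraph gives (2) only for $t=0$. To obtain all pairs $t<s$, one restarts along finer and finer partitions and takes a second limit.

We test curves against the functions $\ell(y,w)=\langle p,w\rangle+\varphi(y)$ that lie strictly below $W$ on the graph of $F$. Each test asks that $V(x(t))+\int_0^t\ell(x,x')$ be nonincreasing. The proof consists of three observations.

- Since $\ell$ is affine in the velocity, a test is a closed condition for uniform convergence.
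- Since $\ell<W$ strictly, a curve that passes finitely many tests up to some time can be prolonged by a segment.
- Since $F(x)$ and $W(x,\cdot)$ are convex, a curve that passes all tests solves the inclusion and satisfies (2).

Thus no step size has to be bounded from below, no errors are summed, and the inclusion and inequality (2) are obtained together. We use three textbook facts: Ascoli's theorem, Lebesgue's differentiation theorem for monotone and Lipschitzean functions, and the representation of a closed convex function by its affine minorants.

The ingredients have precedents. Affine minorants with continuous coefficients are a classical tool for convex integrands, associated with De Giorgi and Serrin (see Buttazzo [1]). It is known that limits in an inclusion can be taken without weak topologies (Filippov [1]), and that an inclusion can be written as integral inequalities for support functions (see Haller [1]). Dal Maso–Frankowska [1] preserve a contingent inequality while replacing a Lagrangian by continuous minorants. Prolonging beyond a maximal time is the old argument for Dini derivatives (Saks [1]), and it also underlies the construction of maximal approximate solutions. Our Proposition 4.1 is close in spirit to the multidirectional mean value inequality of Clarke–Ledyaev [1]. What we believe to be new is the use of finitely many tests, with the finite intersection property, in place of an approximation scheme and its convergence theory.

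## OUTLINE

1. Liapunov functions and monotone trajectories.
2. Test functions.
3. Necessity of the Liapunov condition.
4. Sufficiency of the Liapunov condition.
5. Viability and time dependent data.

## 1. Liapunov functions and monotone trajectories.

Let $B$ be the closed unit ball of $\mathbb R^n$ and $K$ a nonempty subset of $\mathbb R^n$. The following assumptions are in force throughout:

$$\begin{cases}
\text{i)} & F \text{ is upper semicontinuous from } K \text{ to the nonempty compact convex subsets of } \mathbb R^n,\\
\text{ii)} & W:\operatorname{graph}(F)\to[0,\infty[ \text{ is lower semicontinuous},\\
\text{iii)} & \forall x\in K,\ W(x,\cdot)\text{ is convex on }F(x).
\end{cases}\tag{1}$$

Upper semicontinuity means that for $x\in K$ and $\varepsilon>0$ there is $\eta>0$ with $F(y)\subset F(x)+\varepsilon B$ for all $y\in K\cap(x+\eta B)$. In particular, $F$ is bounded near each point of $K$.

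A function $V:K\to\mathbb R$ is given the value $+\infty$ outside $K$. Its upper contingent derivative at $x\in K$ is

$$D_+V(x)(v)\doteq\liminf_{\substack{h\to0+\\ w\to v}}\frac{V(x+hw)-V(x)}{h}\in[-\infty,+\infty].$$

**Definition 1**

The function $V$ is a *Liapunov function* for $F$ with respect to $W$ if

$$\forall x\in K,\ \exists v\in F(x)\quad\text{such that}\quad D_+V(x)(v)+W(x,v)\le0. \tag{2}$$

**Definition 2**

A *trajectory* on $[0,T[$, where $0<T\le\infty$, is a locally absolutely continuous function $x:[0,T[\,\to K$ with $x'(t)\in F(x(t))$ almost everywhere. It is *monotone* if

$$V(x(s))-V(x(t))+\int_t^sW(x(\sigma),x'(\sigma))\,d\sigma\le0\qquad\text{whenever } 0\le t<s<T. \tag{3}$$

The integral makes sense because $W$ is a nonnegative Borel function.

## 2. Test functions.

Fix a subset $Q\subset K$ such that $F(Q)$ is bounded.

**Definition 1**

A *test function* on $Q$ is a function $\ell(y,w)=\langle p,w\rangle+\varphi(y)$, with $p\in\mathbb R^n$ and $\varphi:\mathbb R^n\to\mathbb R$ continuous, such that

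$$\forall y\in Q,\ \forall w\in F(y),\qquad \ell(y,w)<W(y,w). \tag{1}$$

Negative constants are test functions. Along any Lipschitzean curve $x(\cdot)$ in $\mathbb R^n$, the integral of a test function can be written without derivatives:

$$\int_0^t\ell(x(\sigma),x'(\sigma))\,d\sigma=\langle p,x(t)-x(0)\rangle+\int_0^t\varphi(x(\sigma))\,d\sigma. \tag{2}$$

Test functions detect both $F$ and $W$. This is the only place where convexity is used.

**Proposition 1**

Let $x\in Q$, $v\in\mathbb R^n$ and $a\in\mathbb R$. If $\ell(x,v)\le a$ for every test function $\ell$ on $Q$, then $v\in F(x)$ and $W(x,v)\le a$. ∎

**Proof.**

Extend $W(x,\cdot)$ by $+\infty$ outside $F(x)$. The extension is proper, convex and lower semicontinuous, so it is the supremum of its affine minorants (Rockafellar [1], Theorem 12.1). If the conclusion fails, one of these minorants, say $A$, satisfies $A(v)>a$. After subtracting a small constant from $A$, we have

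$$A(v)>a\qquad\text{and}\qquad A(w)<W(x,w)\ \text{ for all } w\in F(x). \tag{3}$$

For each integer $k\ge1$, the function $(y,w)\mapsto A(w)-k\|y-x\|$ exceeds $a$ at $(x,v)$, so it is not a test function. Hence there are $y_k\in Q$ and $w_k\in F(y_k)$ with

$$W(y_k,w_k)+k\|y_k-x\|\le A(w_k).$$

The $w_k$ are bounded and $W\ge0$, so $y_k\to x$. A subsequence of $w_k$ converges to some $w$, which belongs to $F(x)$ because $F$ is upper semicontinuous with closed values. The lower semicontinuity of $W$ gives $W(x,w)\le A(w)$, contrary to (3). ∎

## 3. Necessity of the Liapunov condition.

**Theorem 1**

Let $K\subset\mathbb R^n$ and $V:K\to\mathbb R$ be arbitrary, and let $F$ and $W$ satisfy assumptions (1) of Section 1. If a monotone trajectory starts from each $x_0\in K$, then $V$ is a Liapunov function for $F$ with respect to $W$. ∎

**Proof.**

Let $x(\cdot)$ be a monotone trajectory starting from $x_0$, and let $Q$ be a neighborhood of $x_0$ in $K$ on which $F$ is bounded. For small times, $x(\cdot)$ stays in $Q$ and is therefore Lipschitzean. Choose $h_k\to0+$ such that $v_k\doteq(x(h_k)-x_0)/h_k$ converges to some $v$. By formula (2) of Section 2, every test function $\ell$ on $Q$ satisfies

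$$\ell(x_0,v)=\lim_{k\to\infty}\frac1{h_k}\int_0^{h_k}\ell(x,x')\,d\sigma\ \le\ a\doteq\liminf_{k\to\infty}\frac1{h_k}\int_0^{h_k}W(x,x')\,d\sigma. \tag{1}$$

Monotonicity has not been used so far, so (1) also holds when $W$ is replaced by the zero function, with the corresponding test functions. Proposition 2.1 then gives $v\in F(x_0)$. Applied to $W$ itself, it gives $W(x_0,v)\le a$, an inequality which is trivial if $a=\infty$. Since $x(\cdot)$ is monotone,

$$D_+V(x_0)(v)\le\liminf_{k\to\infty}\frac{V(x_0+h_kv_k)-V(x_0)}{h_k}\le-a\le-W(x_0,v).\qquad ∎$$

## 4. Sufficiency of the Liapunov condition.

**Theorem 1**

Let $K\subset\mathbb R^n$ be closed, and let $F$ and $W$ satisfy assumptions (1) of Section 1. Let $V:K\to\mathbb R$ be a continuous Liapunov function for $F$ with respect to $W$. Then each $x_0\in K$ is the initial point of a monotone trajectory on some interval $[0,T[$. When $F(K)$ is bounded, this holds with $T=\infty$. ∎

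**Proof.**

Choose $M>0$ and $T\in\,]0,\infty]$ such that

$$\|v\|<M\ \text{ for all } v\in F(Q),\qquad\text{where } Q\doteq\{y\in K\mid\|y-x_0\|\le MT\}. \tag{1}$$

This is possible because $F$ is bounded near $x_0$. When $F(K)$ is bounded we take $T=\infty$, so that $Q=K$. All test functions below are test functions on $Q$.

Let $\mathcal X$ be the set of curves $x:[0,T[\,\to\mathbb R^n$ that are Lipschitzean with constant $M$ and satisfy $x(0)=x_0$. By Ascoli's theorem, $\mathcal X$ is compact for uniform convergence on compact intervals. If $x\in\mathcal X$ and $x(t)\in K$, then $x(t)\in Q$.

Since $K$ is closed, the set $\Delta\doteq\{(t,x)\mid x(t)\in K\}$ is closed in $[0,T[\,\times\mathcal X$. For a test function $\ell(y,w)=\langle p,w\rangle+\varphi(y)$, define on $\Delta$

$$E_\ell(t,x)\doteq V(x(t))+\langle p,x(t)-x_0\rangle+\int_0^t\varphi(x(\sigma))\,d\sigma. \tag{2}$$

This function is continuous on $\Delta$, because $V$ and $\varphi$ are continuous.

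Let $S\subset[0,T[$ be finite and nonempty, and let $\Lambda$ be a finite set of test functions. Denote by $\mathcal X(S,\Lambda)$ the set of $x\in\mathcal X$ such that

$$\begin{cases}
\text{i)} & \forall t\in S,\quad x(t)\in K,\\
\text{ii)} & \forall \ell\in\Lambda,\quad E_\ell(\cdot,x)\text{ is nonincreasing on }S.
\end{cases}\tag{3}$$

It is a closed subset of $\mathcal X$. We need the following fact, whose proof comes right after that of the theorem.

**Proposition 1**

Each of the sets $\mathcal X(S,\Lambda)$ is nonempty. ∎

**End of the proof of Theorem 1.**

The intersection of finitely many sets $\mathcal X(S_i,\Lambda_i)$ contains $\mathcal X(\bigcup S_i,\bigcup\Lambda_i)$, so it is nonempty. By compactness, some curve $x$ belongs to all the sets $\mathcal X(S,\Lambda)$. This curve stays in $Q$, and $E_\ell(\cdot,x)$ is nonincreasing on $[0,T[$ for every test function $\ell$.

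Set $u(t)\doteq V(x(t))$. Taking $\ell\equiv-\varepsilon$ and letting $\varepsilon\to0+$, we see that $u$ is nonincreasing. By Lebesgue's theorem, $u$ and $x$ are differentiable almost everywhere, and

$$\int_t^s-u'(\sigma)\,d\sigma\le u(t)-u(s)\qquad\text{for } 0\le t<s<T. \tag{4}$$

Let $\sigma$ be a point where $u$ and $x$ are both differentiable. Differentiating (2) at $\sigma$ gives

$$\ell(x(\sigma),x'(\sigma))\le-u'(\sigma)\qquad\text{for every test function }\ell.$$

By Proposition 2.1,

$$x'(\sigma)\in F(x(\sigma))\qquad\text{and}\qquad W(x(\sigma),x'(\sigma))\le-u'(\sigma).$$

So $x$ is a trajectory, and (4) shows that it is monotone. ∎

**Proof of Proposition 1.**

a). Let $b\doteq\max S$. For $\tau\in[0,b]$, set

$$S_\tau\doteq\{\min(t,\tau)\mid t\in S\}=(S\cap[0,\tau[)\cup\{\tau\},$$

and consider

$$Z\doteq\{(\tau,x)\in[0,b]\times\mathcal X\mid x\in\mathcal X(S_\tau,\Lambda)\}.$$

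This set contains $\{0\}\times\mathcal X$. It is closed, since it is defined by the conditions

$$(\min(t,\tau),x)\in\Delta,\qquad E_\ell(\min(s,\tau),x)\le E_\ell(\min(t,\tau),x)$$

for $t\le s$ in $S$ and $\ell\in\Lambda$. Hence $Z$ is compact, and we can choose $(\tau,x)\in Z$ with $\tau$ as large as possible. As $S_b=S$, it suffices to show that $\tau=b$.

b). Suppose that $\tau<b$. Set $y\doteq x(\tau)\in Q$, and take $v\in F(y)$ with $D_+V(y)(v)\le-W(y,v)$. By the definition of $D_+V$, there are $h_k\to0+$ and $v_k\to v$ such that

$$y+h_kv_k\in K\qquad\text{and}\qquad\frac{V(y+h_kv_k)-V(y)}{h_k}\to D_+V(y)(v)\in[-\infty,0].$$

Define

$$x_k(t)\doteq\begin{cases}x(t)&\text{if }t\le\tau,\\ y+(t-\tau)v_k&\text{if }t\ge\tau.\end{cases}$$

For large $k$ we have $\|v_k\|<M$ by (1), so that $x_k\in\mathcal X$. For large $k$ also, $\tau+h_k$ precedes the first point of $S$ beyond $\tau$, so that

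$$\tau+h_k<b\qquad\text{and}\qquad S_{\tau+h_k}\subset S_\tau\cup\{\tau+h_k\}. \tag{5}$$

We have $x_k(\tau+h_k)\in K$, and (2) gives, for each $\ell\in\Lambda$,

$$\lim_{k\to\infty}\frac{E_\ell(\tau+h_k,x_k)-E_\ell(\tau,x_k)}{h_k}=D_+V(y)(v)+\ell(y,v)\le\ell(y,v)-W(y,v)<0.$$

Since $\Lambda$ is finite, we can fix a large $k$ for which all these numerators are negative. The curve $x_k$ agrees with $x$ on $[0,\tau]$, so it satisfies (3) on $S_\tau$, whose last point is $\tau$. It therefore satisfies (3) on $S_\tau\cup\{\tau+h_k\}$. By (5), $(\tau+h_k,x_k)\in Z$, which contradicts the choice of $\tau$. ∎

## 5. Viability and time dependent data.

Let $D_K(x)$ be the contingent cone to $K$ at $x$. It consists of the limits of sequences $v_k$ such that $x+h_kv_k\in K$ for some $h_k\to0+$. The viability theorem of Nagumo and Haddad, which was not used above, is a special case of what we have proved.

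**Corollary 1**

Let $K\subset\mathbb R^n$ be closed, and let $F$ be upper semicontinuous on $K$ with nonempty compact convex values. A trajectory remaining in $K$ on some interval $[0,T[$ starts from each point of $K$ if and only if $F(x)\cap D_K(x)\ne\emptyset$ for all $x\in K$. ∎

**Proof.**

Take $V=0$ on $K$ and $W=0$. Then $D_+V(x)(v)$ equals $0$ for $v\in D_K(x)$ and $+\infty$ otherwise. Apply Theorems 3.1 and 4.1. ∎

Time dependent data are handled as in Aubin [1], Section 21, by adding time to the state.

**Corollary 2**

Let $\hat K\subset\mathbb R\times\mathbb R^n$ be closed, and let $F$ be a bounded upper semicontinuous map from $\hat K$ to the nonempty compact convex subsets of $\mathbb R^n$. Let $V:\hat K\to\mathbb R$ be continuous, and let $W:\operatorname{graph}(F)\to[0,\infty[$ be lower semicontinuous and convex in its last argument. The following properties are equivalent.

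i) For each $(t,x)\in\hat K$, some $v\in F(t,x)$ satisfies $D_+V(t,x)(1,v)+W(t,x,v)\le0$.

ii) For each $(t_0,x_0)\in\hat K$, the inclusion $x'\in F(t,x)$, $x(t_0)=x_0$, has a solution on $[t_0,\infty[$ whose graph lies in $\hat K$ and which satisfies

$$V(s,x(s))-V(t,x(t))+\int_t^sW(\sigma,x(\sigma),x'(\sigma))\,d\sigma\le0\qquad\text{for } t_0\le t<s.\qquad ∎$$

**Proof.**

Apply Theorems 3.1 and 4.1 on $\hat K$ to $\hat F(t,x)\doteq\{1\}\times F(t,x)$ and $\hat W((t,x),(1,v))\doteq W(t,x,v)$. Along a trajectory of $\hat F$ starting from $(t_0,x_0)$, the first coordinate is $t_0$ plus the elapsed time. ∎

## References

J.-P. Aubin. [1]. Contingent derivatives of set-valued maps and existence of solutions to nonlinear inclusions and differential inclusions. MRC Technical Summary Report 2044, University of Wisconsin–Madison (1980).

[2]. Viability Theory. Birkhäuser (1991).

J.-P. Aubin and A. Cellina. [1]. Differential Inclusions. Springer (1984).

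D. Bothe. [1]. Existence and qualitative theory for nonlinear accretive evolutions with Carathéodory forcing. arXiv:2608.18338 (2026), Section 11.

G. Buttazzo. [1]. Semicontinuity, Relaxation and Integral Representation in the Calculus of Variations. Longman (1989).

O. Cârjă, M. Necula and I. I. Vrabie. [1]. Viability, Invariance and Applications. Elsevier (2007).

F. H. Clarke and Yu. S. Ledyaev. [1]. Mean value inequalities in Hilbert space. Trans. Amer. Math. Soc. 344 (1994), 307–324.

F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski. [1]. Qualitative properties of trajectories of control systems: a survey. J. Dynam. Control Systems 1 (1995), 1–48.

G. Dal Maso and H. Frankowska. [1]. Value functions for Bolza problems with discontinuous Lagrangians and Hamilton–Jacobi inequalities. arXiv:math/0006013 (2000), Section 5.

A. F. Filippov. [1]. Differential Equations with Discontinuous Righthand Sides. Kluwer (1988).

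G. Haddad. [1]. Monotone trajectories of differential inclusions and functional differential inclusions with memory. Israel J. Math. 39 (1981), 83–100.

S. Haller. [1]. Generalized regularity and solution concepts for differential equations. arXiv:0806.1451 (2008), Section 3.2.

M. Nagumo. [1]. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. Proc. Phys.-Math. Soc. Japan 24 (1942), 551–559.

R. T. Rockafellar. [1]. Convex Analysis. Princeton University Press (1970).

S. Saks. [1]. Theory of the Integral. Second edition (1937).
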